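# A TIME-VARYING ŁOJASIEWICZ THEOREM AND SINGLE-LIMIT CONVERGENCE FOR TAME PROBLEMS WITH NOISY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Łojasiewicz's theorem is extended to objectives that change with time. If $F$ is $C^1$ and definable in an o-minimal structure jointly in $(x,t)$, then every bounded solution of $\dot x=-\nabla_xF(x,t)$ has finite length. The objective need not have a limit. This result is applied to optimization problems whose objective and constraints are smooth and tame (e.g., real-analytic) and are observed with noise. Under conditions on the step-sizes and the noise, and a boundary condition ensuring stability, a two time-scale penalty algorithm converges almost surely to a single point. Convergence needs no convexity, no constraint qualification and no isolation of solutions. The limit is feasible and stationary if the constraints are convex and consistent, or if they satisfy the extended Mangasarian–Fromovitz condition at the limit. The results cover a single-trajectory policy gradient algorithm for uniformly ergodic constrained Markov decision problems with bounded costs and analytic policies.

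**Keywords:** Stochastic approximation, constrained optimization, Łojasiewicz inequality, o-minimal structures, Markov decision problems.

## 1. INTRODUCTION

Three kinds of tools are used to analyze non-convex stochastic optimization: the ODE method, complexity estimates, and Łojasiewicz inequalities. The ODE method and related descent arguments allow noisy constraints. However, they only locate the limit points, so the iterates might still wander forever along a continuum of solutions (Kushner and Clark, 1978), (Borkar, 1997), (Choudhary *et al.*, 2023). Complexity estimates also allow noisy constraints. However, they bound a stationarity residual at a selected iterate, usually under a constraint qualification (Boob *et al.*, 2019), (Alacaoglu and Wright, 2023), (Liu and Xu, 2025). Łojasiewicz inequalities give convergence of the whole sequence, for gradient flows (Łojasiewicz, 1984), (Kurdyka, 1998) and for stochastic gradient search (Tadić, 2015), (Dereich and Kassing, 2021). However, they apply to one fixed Lyapunov function. Their extensions to nonlinear programming use exact constraint values, together with regularity conditions that keep multipliers and penalties bounded (Bolte and Pauwels, 2016), (Bolte *et al.*, 2018).

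Tadić *et al.* (2005) proposed to treat noisy constraints by computing multipliers on a faster time-scale, with constrained Markov decision problems as the main application. Their results concern tracking over finite horizons, for convex constraints satisfying Slater's condition. This leaves a basic question open. Can a two time-scale recursion be shown to settle at one point when the constraints are noisy, non-convex and possibly degenerate?

The difficulty is that multipliers may not exist. A penalty must then grow without bound, and the Lyapunov function never stops changing. Łojasiewicz theorems for non-autonomous systems require the system to approach a fixed gradient flow quickly (Huang and Takáč, 2001), (Chill and Jendoubi, 2003), which excludes a growing penalty. Convergence results for growing penalties, such as (Attouch and Czarnecki, 2010), rely on convexity.

In this paper, Łojasiewicz's theorem is proved for objectives with arbitrary definable dependence on time (Theorem 1). It yields almost sure single-limit convergence for smooth tame problems with noisy constraints (Theorem 2), and for a class of constrained Markov decision problems (Theorem 3). To the author's knowledge, Theorem 1 is new even for the noise-free quadratic penalty flow with polynomial data.

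Two ideas are borrowed. Measuring progress along a curve of points with smallest gradient, the *talweg*, comes from (Kurdyka, 1998) and (Bolte *et al.*, 2010). The integrable speed of definable moving sets underlies the finite-length theorem for sweeping processes in (Daniilidis and Drusvyatskiy, 2017). A swept point cannot lag behind its moving set, whereas a gradient trajectory can lag behind the moving level sets. The main step here is to control that lag.

## 2. CONSTRAINED OPTIMIZATION PROBLEM

Let $f,g_1,\dots,g_q:R^p\to R$ have locally Lipschitz gradients. Write $G=[g_1\cdots g_q]^T$ and $\nabla G=[\nabla g_1\cdots\nabla g_q]$. The problem is
$$\text{minimize } f(x)\quad\text{subject to } G(x)\le0. \tag{1}$$
Only noisy, possibly biased, estimates of $\nabla f$, $\nabla G$ and $G$ are available. An equality constraint may be entered as two inequalities.

The norm $\|\cdot\|$ is Euclidean, and $\nabla$ always acts on $x$. The projections onto $[0,\infty)^q$ and $\{\|x\|\le r\}$ are $\Pi_+$ and $\Pi_r$.

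An *o-minimal structure* is a family of subsets of the Euclidean spaces that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose subsets of $R$ are finite unions of points and intervals. Its members, and the maps whose graphs are members, are called *definable* (van den Dries and Miller, 1996).

One such structure is fixed throughout. It may be assumed to contain the exponential, and hence all real powers (Speissegger, 1999). A function of $x$ or of $(x,t)$ is *tame* if it is definable whenever $x$ is restricted to a ball. Every real-analytic function on $R^p$ is tame in the structure $R_{\rm an}$ of globally subanalytic sets.

## 3. TWO TIME-SCALE PENALTY ALGORITHMS

### 3.1 Deterministic Constrained Optimization

Let
$$Q(x)=\tfrac12\|\Pi_+(G(x))\|^2,\qquad H(x,\rho)=f(x)+\rho Q(x).$$
With exact observations, (1) can be approached through the flow
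$$\dot x=-\nabla f(x)-\rho(t)\nabla G(x)\Pi_+(G(x)),\qquad \rho(t)\to\infty. \tag{2}$$
In the time variable $\int\rho\,dt$, this is the gradient flow of $Q$ perturbed by $-\nabla f/\rho$. The coefficient $1/\rho$ is not integrable in that variable, so the perturbation cannot be treated as a summable error.

### 3.2 Stochastic Constrained Optimization

Let $A_n,B_n,C_n$ estimate $\nabla f(X_n),\nabla G(X_n),G(X_n)$. Since $\Pi_+$ is nonlinear, $C_n$ is averaged on a faster time-scale before it enters (2). For $n\ge1$ and $\|X_1\|\le r$, the algorithm is
$$X_{n+1}=\Pi_r\big(X_n-\alpha_n(A_n+B_n\lambda_n)\big), \tag{3}$$
$$Y_{n+1}=Y_n+\beta_n(C_n-Y_n), \tag{4}$$
$$\lambda_n=\rho_n\Pi_+(Y_n), \tag{5}$$
with $\alpha_n=n^{-a}$, $\beta_n=n^{-b}$ and $\rho_n=n^c$. The observation noise is $N_n=(U_n,V_n,W_n)$, where
$$U_n=A_n-\nabla f(X_n),\quad V_n=B_n-\nabla G(X_n),\quad W_n=C_n-G(X_n).$$

*Remark.* The recursion combines standard devices: penalization (Kushner and Clark, 1978) and tracking of an inner expectation (Wang *et al.*, 2017). The contribution is its convergence theory.

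## 4. ASYMPTOTIC RESULTS

A *gauge* is a positive definable function of $t$ that is integrable at infinity, such as $t^{-1-\varepsilon}$ with $\varepsilon>0$.

**Theorem 1.** Let $F:R^p\times(0,\infty)\to R$ be $C^1$ and tame, let $K$ be a closed ball, and let $u$ be a gauge. Let $x:[t_0,\infty)\to K$, $t_0>0$, be locally absolutely continuous, with
$$\|\dot x(t)+\nabla F(x(t),t)\|\le u(t)\quad\text{for almost all } t. \tag{6}$$

(i) Then $\int_{t_0}^\infty\|\nabla F(x(t),t)\|\,dt<\infty$. Hence $x(\cdot)$ has finite length and converges.

(ii) Suppose that $F(x,t)=\tilde F(x,kt^\kappa)$ with $k,\kappa>0$, where $\tilde F$ is $C^1$ and tame in $R_{\rm an}$. Suppose also that $u(t)=O(t^{-1-\varepsilon})$ for some $\varepsilon>0$. Unless $\kappa$ belongs to a finite set of rationals determined by $\tilde F$ and $K$, there is $\eta>0$ such that $\int_t^\infty\|\dot x\|=O(t^{-\eta})$.

The proof is in Appendix A.

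*Remark.* For analytic $f_0,f_1$ and any real $\kappa$, part (i) shows that all bounded solutions of $\dot x=-\nabla f_0(x)-t^{\kappa}\nabla f_1(x)$ converge. Thus vanishing regularization is covered as well as growing penalties. Exceptions in (ii) do occur: $F=x^4/t$ has the trajectory $(8\log t)^{-1/2}$.

*Remark.* Monotonicity of the schedule cannot replace its definability. On $R^2$, put
$$v_1=x_1-x_2/\rho,\quad v_2=\rho^2x_2+\rho x_1,\quad \tilde F=(v_1-\sigma(v_2))^2+(v_2^2-1)^2,$$
where $\sigma$ is semialgebraic, $C^2$, and equal to the sign function outside $(-\frac12,\frac12)$. The gradients of $v_1$ and $v_2$ are orthogonal. So, for frozen $\rho$ and $|v_2|\ge\frac12$, the flow moves both coordinates monotonically to $\operatorname{sign}v_2$.

Near $(v_1,v_2)=\pm(1,1)$, doubling a large $\rho$ replaces $v_2$ by $4v_2-2\rho x_1$. This has the opposite sign and modulus above $1$. Doubling at sufficiently sparse times therefore gives a bounded trajectory whose first coordinate oscillates between values near $\pm1$.

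The following assumptions are made on (3)–(5).

**A1.** The functions $f,g_1,\dots,g_q$ are tame.

**A2.** There are constants $\mu,\nu\ge0$, $\delta>0$ and a decomposition $N_n=N_n'+N_n''$ such that, w.p.1,
$$\|N_n\|=O(n^\mu),\qquad \Big\|\sum_{j\le n}N_j'\Big\|=O(n^\nu),\qquad \|N_n''\|=O(n^{-\delta}).$$

**A3.** The exponents satisfy $0<a<1$, $c>0$ and, with $\theta=1-a+c$,
$$\theta<\delta,\qquad \theta+\mu+\nu<b<1-2\theta-\mu.$$

**A4.** $x^T\nabla Q(x)>0$ whenever $\|x\|=r$.

*Remark.* For martingale difference noise with bounded moments of all orders, A2 and A3 hold with $(a,b,c)=(0.9,\,2/3,\,0.05)$. State-dependent Markov noise is treated in Section 5.

A4 is used only for stability. If the constraints are convex with a bounded nonempty feasible set, it holds for all large $r$, because $x^T\nabla Q(x)\ge Q(x)-Q(0)$. In general, it can be enforced by appending the known constraint $M(\|x\|^2-r_0^2)\le0$ with $r_0<r$ and $M$ large.

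**Theorem 2.** Under A1–A4, $X_n$ converges w.p.1 to a random point $X_*$. Moreover, the following hold w.p.1.

(i) $\nabla Q(X_*)=0$, and there are points $x_k\to X_*$ and positive multiples $l_k$ of $\Pi_+(G(x_k))$ such that $\nabla f(x_k)+\nabla G(x_k)l_k\to0$.

(ii) Suppose that no nontrivial nonnegative combination of the gradients $\nabla g_i(X_*)$ with $g_i(X_*)\ge0$ vanishes (the extended Mangasarian–Fromovitz condition). Then $X_*$ is a feasible Karush–Kuhn–Tucker (KKT) point.

(iii) If the $g_i$ are convex and (1) is feasible, then $X_*$ is feasible and $\nabla f(X_*)^T(y-X_*)\ge0$ for every feasible $y$.

(iv) If $f$ and $G$ are real-analytic, then $\|X_n-X_*\|=O(n^{-\eta})$ for a random $\eta>0$, unless $c/(1-a)$ belongs to a finite set of rationals determined by $f,G,r$.

The proof is in Appendix B.

*Remark.* At a feasible limit, (i) gives the approximate KKT condition, which is necessary for optimality without any constraint qualification (Andreani *et al.*, 2011). Part (iii) gives the stationarity sought by feasible direction methods, without Slater's condition. Outside cases (ii) and (iii), the limit may be an infeasible critical point of $Q$. Local optimality is not asserted, $\eta$ is not explicit, and A3 is not claimed to be sharp.

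## 5. MARKOV DECISION PROBLEMS WITH AVERAGE COST AND AVERAGE CONSTRAINTS

Consider a controlled chain on measurable state and action spaces, with transition kernel $\mathsf p(\xi,\zeta,d\xi')$. In state $\xi$, the policy with parameter $x\in R^p$ draws an action from a density $\mathsf q(x,\xi,\zeta)$ with respect to a finite measure $d\zeta$. The pair $\omega=(\xi,\zeta)$ then has the transition operator
$$P_xv(\xi,\zeta)=\iint v(\xi',\zeta')\,\mathsf q(x,\xi',\zeta')\,d\zeta'\,\mathsf p(\xi,\zeta,d\xi').$$
It acts on the Banach space $\mathcal M$ of bounded measurable functions of $\omega$, with the supremum norm.

Let $\phi,\psi_1,\dots,\psi_q\in\mathcal M$ be one-step costs, let $\Psi=[\psi_1\cdots\psi_q]^T$, and let $\pi_x$ be the invariant law. The decision problem is (1) with $f(x)=\pi_x\phi$ and $g_i(x)=\pi_x\psi_i$. These functions are bounded on $R^p$, so they are convex only if they are constant. It is therefore essential here that Theorem 2 allows non-convex constraints.

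One trajectory is simulated, with $\omega_n$ drawn from $P_{X_n}(\omega_{n-1},\cdot)$ given the past. Let $\sigma_x=\nabla\log\mathsf q(x,\cdot)$, $S_0=0$ and $\gamma_n=n^{-2d}$. The estimates are formed from an eligibility trace, as in (Baxter and Bartlett, 2001) and (Tadić *et al.*, 2005), with a vanishing forgetting factor:
$$S_n=(1-\gamma_n)S_{n-1}+\sigma_{X_n}(\omega_n), \tag{7}$$
$$A_n=S_n\phi(\omega_n),\qquad B_n=S_n\Psi^T(\omega_n),\qquad C_n=\Psi(\omega_n). \tag{8}$$
Known analytic constraints, such as the one enforcing A4, may be appended and evaluated exactly.

The assumptions are as follows.

**B1.** The map $x\mapsto\log\mathsf q(x,\cdot)$ is real-analytic from $R^p$ to $\mathcal M$.

**B2.** For each $x$, the chain is uniformly ergodic: $P_x^n$ converges in operator norm to $v\mapsto\pi_xv$.

**B3.** The exponents satisfy $0<a<1$, $c>0$ and, with $\theta=1-a+c$,
$$\theta<d,\qquad \tfrac12+\theta+3d<b<1-2\theta-d.$$

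*Remark.* B1 holds for Gibbs policies with bounded features. The policy may depend on only an observed part of the state. B3 holds for $(a,b,c,d)=(0.97,\,0.8,\,0.03,\,1/15)$.

**Theorem 3.** Under B1–B3 and A4, $f$ and $G$ are real-analytic, and the iterates $X_n$ of (3)–(5), (7), (8) converge w.p.1 to a single point. Conclusions (i)–(iv) of Theorem 2 hold.

The proof is in Appendix C.

## APPENDIX A. PROOF OF THEOREM 1

The following standard facts are used. For O1–O3, see (van den Dries and Miller, 1996). For O4, see (Miller, 1994).

**O1.** A definable function of $t$ is eventually $C^1$ and monotone. In particular, a bounded definable curve has a derivative that is integrable at infinity.

**O2.** A definable family of nonempty sets has a definable selection.

**O3.** Let finitely many definable subsets of the $(y,t)$-plane, and definable maps on them, be given. For some $T$, finitely many ordered $C^1$ definable graphs $y=y_j(t)$ cut $\{t>T\}$ into open bands. Each graph or band lies in, or is disjoint from, each given set. The maps are $C^1$ on the bands in their domains.

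**O4.** The expansion of $R_{\rm an}$ by all real powers is o-minimal. In it, a definable function that is not eventually zero is asymptotic to $Ct^h$ for some $C\ne0$ and $h\in R$. Only finitely many exponents $h$ occur in a definable family. For families definable in $R_{\rm an}$, they are rational.

All statements below concern $t>T$, where $T$ is increased finitely many times.

**Lemma 1.** Let $E_t$ be a definable family of sets, and let $I,J\ge0$ be definable functions on $\{(e,t):e\in E_t\}$. Suppose that along each definable selection $e(t)\in E_t$, defined for large $t$, eventually $I\le w_eJ$ for some gauge $w_e$. Then there is one gauge $w$ such that $I\le w(t)J$ on $E_t$ for all large $t$.

*Proof.* Let $\bar w(t)=\sup_{E_t}\min\{1,I/J\}$, where $0/0=0$, $I/0=\infty$ for $I>0$, and $\sup\emptyset=0$. If $\bar w$ is eventually zero, any gauge works. Otherwise, O2 gives a selection along which $\min\{1,I/J\}\ge\bar w/2>0$. Then $\bar w\le2w_e$, so $\bar w$ is integrable. By O1, $\bar w<1$ eventually, and then $I\le\bar wJ$ on $E_t$. ∎

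**Lemma 2.** Each of the following holds for some gauge $w$ and all large $t$.

(a) If $x,z\in K$ and $F(x,t)=F(z,t)$, then
$$|\partial_tF(x,t)-\partial_tF(z,t)|\le w(t)\big(\|\nabla F(x,t)\|+\|\nabla F(z,t)\|\big).$$

(b) Let $y(\cdot)$ be definable. If $x\in K$ and $F(x,t)=y(t)$, then
$$|\partial_tF(x,t)-\dot y(t)|\le w(t)\|\nabla F(x,t)\|.$$

(c) Let $\Phi$ be bounded, definable and $C^1$ on an open subset of $R^{p+1}$. At all points of that subset with $x\in K$,
$$|\partial_t\Phi|\le w(t)(1+\|\nabla\Phi\|).$$

*Proof.* By Lemma 1, it suffices to argue along definable curves $x(t),z(t)$ in $K$. Their speeds are integrable by O1. For (a), differentiate $F(x(t),t)=F(z(t),t)$. For (b), differentiate $F(x(t),t)=y(t)$. For (c), write
$$\partial_t\Phi=\tfrac{d}{dt}\Phi(x(t),t)-\nabla\Phi^T\dot x.$$
The first term on the right is integrable by O1. ∎

### Proof of part (i)

Along the given trajectory, put $\ell(t)=F(x(t),t)$ and $\Gamma(t)=\|\nabla F(x(t),t)\|$.

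*Step 1: a moving talweg.* For $y$ in the compact interval $F(K,t)$, let
$$m(y,t)=\min\{\|\nabla F(x,t)\|:x\in K,\ F(x,t)=y\},$$
and let $z(y,t)$ be a definable minimizer. Apply O3 twice. This splits $\{(y,t):y\in F(K,t)\}$ into finitely many graphs and bands, such that on each band $z$ is $C^1$ and each $\partial_yz_i$ has a constant sign $\epsilon_i\in\{-1,0,1\}$.

On such a band, the function $s=\sum_i\epsilon_iz_i$ is bounded and definable. Differentiating $F(z(y,t),t)=y$ gives
$$1\le m\|\partial_yz\|\le m\,\partial_ys. \tag{9}$$
Let $\Phi(x,t)=s(F(x,t),t)$. Its gradient is a positive multiple of $\nabla F$, and $\|\nabla\Phi\|\ge1$ for $x\in K$. By Lemma 2, there is a gauge $w\ge u$ for which Lemma 2(a) holds and, for every band,
$$|\partial_t\Phi|\le w\|\nabla\Phi\|,\qquad x\in K. \tag{10}$$
Any larger gauge has the same properties.

*Step 2: a Lyapunov function on each band.* Keep $w$ fixed. Subdivide the bands so that each is either *steep* ($m>4w$ throughout) or *flat* ($m\le4w$ throughout). On a band $y^-(t)<y<y^+(t)$, define
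$$\chi(y,t)=\begin{cases}2s(y,t)&\text{if the band is steep},\\ (y-y^-(t))/w(t)&\text{if it is flat}.\end{cases}$$
On a flat band, (9) gives
$$y^+-y^-\le\int_{y^-}^{y^+}m\,\partial_ys\,dy\le8w\sup|s|. \tag{11}$$
Thus $\chi$ is bounded and increasing in $y$ in both cases. We claim that, for some gauge $w_1$,
$$\tfrac d{dt}\chi(\ell(t),t)\le-\Gamma(t)+w_1(t) \tag{12}$$
at almost all times when $(\ell(t),t)$ lies in the band.

On a steep band, $\Gamma>4w$. Hence (6) and (10) give
$$\tfrac d{dt}\Phi(x(t),t)\le\|\nabla\Phi\|(-\Gamma+2w)\le-\Gamma/2, \tag{13}$$
which proves (12).

On a flat band, put $\Theta(x,t)=\chi(F(x,t),t)$ and $z=z(\ell(t),t)$. Then $\|\nabla\Theta(z,t)\|=m/w\le4$. By Lemma 2(c), $|\partial_t\Theta(z,t)|\le5w_2$ for some gauge $w_2$. The points $x(t)$ and $z$ lie on the same level, so Lemma 2(a) gives
$$|\partial_t\Theta(x(t),t)-\partial_t\Theta(z,t)|=\frac{|\partial_tF(x(t),t)-\partial_tF(z,t)|}{w}\le2\Gamma.$$
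Therefore
$$\tfrac d{dt}\Theta(x(t),t)\le-\frac{\Gamma^2}{w}+3\Gamma+5w_2\le-\Gamma+4w+5w_2.$$
This proves (12). The gauge $w_2$ depends on $w$, but no comparison between the two is needed.

*Step 3: repeated visits to a band.* Let $v^\pm(t)$ be the one-sided limits of $\chi(\cdot,t)$ at $y^\pm(t)$. They are bounded and definable, so we may take them to be continuous and monotone.

Extend $\chi$ to the edges by these values. In the coordinates $(\vartheta,t)$ given by $y=y^-+\vartheta(y^+-y^-)$, the extension is separately continuous and is monotone in $\vartheta$. It is therefore jointly continuous.

Let $L(t)$ be the value of $\chi(\cdot,t)$ at the projection of $\ell(t)$ onto $[y^-(t),y^+(t)]$. Let $\mathcal T$ be the open set of times spent inside the band. We claim that, for $T<t<t'$,
$$\int_{\mathcal T\cap(t,t')}\Gamma\le L(t)-L(t')+\sum_\pm|v^\pm(t)-v^\pm(\infty)|+\int_t^\infty w_1. \tag{14}$$

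On each component $(t_1,t_2)$ of $\mathcal T\cap(t,t')$, (12) and continuity give
$$\int_{t_1}^{t_2}\Gamma\le L(t_1)-L(t_2)+\int_{t_1}^{t_2}w_1.$$
By uniform continuity, only finitely many components join one edge to the other. Take any finite family of components that contains all of these, and also those with an endpoint at $t$ or $t'$.

Consider a nondegenerate gap that this family leaves in $[t,t']$. At both ends of the gap, $\ell$ is outside the open band. It is on the same side at both ends, since otherwise the gap would contain a crossing. So the increment of $L$ over the gap equals that of $v^+$ or of $v^-$. Telescoping bounds the integral of $\Gamma$ over the family by the right side of (14). Exhausting the components proves (14).

Since $L$ is bounded, $\int_{\mathcal T}\Gamma<\infty$.

*Step 4: time spent on the graphs.* Let $y(\cdot)$ be one of the finitely many graphs. At almost all times with $\ell(t)=y(t)$, we also have $\dot\ell(t)=\dot y(t)$. At those times, (6) and Lemma 2(b) give, for some gauge $w_3$,
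$$\Gamma^2-u\Gamma\le-\nabla F^T\dot x=\partial_tF-\dot y\le w_3\Gamma.$$
Hence $\Gamma\le u+w_3$ there. Summing over the bands and graphs gives $\int^\infty\Gamma<\infty$. Finally, $\|\dot x\|\le\Gamma+u$. ∎

### Proof of part (ii)

Replace $u$ by a multiple of $t^{-1-\varepsilon}$ and work in the structure of O4. There, tail integrals of gauges decay polynomially, and bounded definable functions converge at polynomial rates. By (14), each $L$ has a limit. By (14) and Step 4, it suffices to show that $L(t)-L(\infty)\le O(t^{-\eta})$ for each band.

Construct $z$ and $s$ for $\tilde F$ within $R_{\rm an}$, and then substitute $kt^\kappa$. On a band of Step 1, let $M(\tau,t)$ be the value of $m$ at the level where $s=\tau$. For fixed $\tau$, this is either eventually undefined or, by O4 and (9),
$$M(\tau,t)\sim C_\tau t^{-\kappa h(\tau)},\qquad C_\tau>0.$$
Here $h(\tau)$ belongs to a finite set of rationals depending only on $\tilde F$ and $K$. The exceptional values of $\kappa$ are those with $\kappa h=1$ for some $h$ in this set.

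For any other $\kappa$, choose $w=t^{-1-\varepsilon_0}$ in Step 1, with $\varepsilon_0>0$ so small that no $\kappa h$ lies in $[1,1+\varepsilon_0]$.

*Flat bands.* By (11), $(y^+-y^-)/w$ is at most the integral of $M(\tau,t)/w(t)$ over the range of $s(\cdot,t)$ on the band. The integrand is at most $4$, and the ranges lie in a fixed bounded interval.

Each fixed $\tau$ is eventually outside the range or eventually inside it. In the second case, $M\le4w$ forces $\kappa h(\tau)>1+\varepsilon_0$, so $M/w\to0$. By dominated convergence, $(y^+-y^-)/w\to0$. This function is definable, so it decays polynomially, and it bounds $L\ge0$.

*Steep bands.* If $L(\infty)=v^+(\infty)$, the claim follows from $L\le v^+$. Otherwise, put $\tau_*=L(\infty)/2$. For each small $\Delta>0$, the level $s=\tau_*+\Delta$ eventually lies in the band. Then $M>4w$ forces $\kappa h(\tau_*+\Delta)<1$.

Fix $h_0<1$ larger than every $\kappa h$ that is below $1$. Let $T(\Delta)$ be the infimum of the times after which this level stays in the band and $M(\tau_*+\Delta,t)\ge t^{-h_0}$. The function $T(\cdot)$ is finite and definable. By O4, there is $N>0$ with $T(\Delta)<\Delta^{-N}$ for all small $\Delta$.

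Let $\Delta(t)=L(t)/2-\tau_*$, which tends to zero. For large $t$, the inequality $\Delta(t)>t^{-1/N}$ places the trajectory inside the band. By (13), it then gives $\dot\Delta\le-t^{-h_0}/2$ almost everywhere. Hence $\Delta(t)-t^{-1/N}$ decreases whenever it is positive. It cannot stay positive, because $t^{-h_0}$ is not integrable. So $\Delta(t)\le t^{-1/N}$ eventually. ∎

## APPENDIX B. PROOF OF THEOREM 2

Fix a sample path on which A2 holds. By A3,
$$e:=\min\{\delta,\ b-\mu-\nu,\ a-b-c-\mu\}>\theta.$$
Let $\bar U_n,\bar V_n,\bar W_n$ be the components of $\sum_{j<n}N_j'$.

We use the following elementary fact, valid for $0<b<1$ and $h\ge0$. If $z_n\ge0$ and $z_{n+1}\le(1-\beta_n)z_n+O(\beta_nn^{-h})$, then $z_n=O(n^{-h})$. It follows by induction, since $n^{-h}-(n+1)^{-h}=o(\beta_nn^{-h})$.

*Step 1: the fast recursion.* Put $\tilde Y_n=Y_n-\beta_n\bar W_n$, so that $\tilde Y_n-Y_n=O(n^{-e})$. By (4),
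$$\tilde Y_{n+1}=(1-\beta_n)\tilde Y_n+\beta_nG(X_n)+\beta_nW_n''-\beta_n^2\bar W_n+(\beta_n-\beta_{n+1})\bar W_{n+1}.$$
The last three terms are $O(\beta_nn^{-e})$. Since $G(X_n)$ is bounded, so is $Y_n$. Consequently,
$$X_{n+1}-X_n=O(\alpha_n\rho_nn^\mu)=O(\beta_nn^{-e}),\qquad Y_{n+1}-Y_n=O(n^{\mu-b}). \tag{15}$$
Applying the elementary fact to $\|\tilde Y_n-G(X_n)\|$ gives
$$Y_n-G(X_n)=O(n^{-e}). \tag{16}$$

*Step 2: summation by parts.* Put $D_n=\alpha_n(\bar U_n+\bar V_n\lambda_n)$. Since $\nu<b$,
$$D_n=O(n^{c+\nu-a})=O(n^{-e-\mu}). \tag{17}$$
Moreover,
$$D_{n+1}-D_n=\alpha_n(U_n'+V_n'\lambda_n)+(\alpha_{n+1}-\alpha_n)\bar U_{n+1}+\bar V_{n+1}(\alpha_{n+1}\lambda_{n+1}-\alpha_n\lambda_n).$$
By (15), the last two terms are $O(\alpha_n\rho_nn^{\mu+\nu-b})$. Together with (16), this gives
$$\alpha_n(A_n+B_n\lambda_n)=\alpha_n\nabla H(X_n,\rho_n)+D_{n+1}-D_n+O(\alpha_n\rho_nn^{-e}). \tag{18}$$

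*Step 3: the projection is eventually inactive.* Let $\Lambda_n=\|X_n\|^2+2X_n^TD_n$, so that $\Lambda_n-\|X_n\|^2\to0$.

The squared norm of the left side of (18) is $o(\alpha_n\rho_n)$, because A3 implies $c+2\mu<a$. By (15) and (17), $(X_{n+1}-X_n)^TD_{n+1}=o(\alpha_n\rho_n)$. Since $\Pi_r$ does not increase norms, (18) yields
$$\Lambda_{n+1}\le\Lambda_n-2\alpha_n\rho_n\big(X_n^T\nabla Q(X_n)-o(1)\big).$$

By A4, there is $\varepsilon>0$ such that $x^T\nabla Q(x)\ge\varepsilon$ when $r^2-4\varepsilon\le\|x\|^2\le r^2$. So, for large $n$, $\Lambda_n$ decreases by at least $\varepsilon\alpha_n\rho_n$ whenever $\Lambda_n\ge r^2-3\varepsilon$. Its upward increments tend to zero, and $\sum\alpha_n\rho_n=\infty$. Hence $\|X_n\|^2\le r^2-\varepsilon$ eventually, and the projection is then inactive.

*Step 4: interpolation.* By (18), the points $Z_n=X_n+D_n$ eventually lie in $K=\{\|x\|\le r\}$ and satisfy
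$$Z_{n+1}=Z_n-\alpha_n\big(\nabla H(X_n,\rho_n)+O(n^{c-e})\big).$$
Put
$$t_n=\frac{n^{1-a}}{1-a},\qquad \kappa=\frac c{1-a},\qquad \rho(t)=((1-a)t)^\kappa.$$
Let $x(\cdot)$ be the piecewise linear curve with $x(t_n)=Z_n$. For $t\in[t_n,t_{n+1}]$,
$$t_{n+1}-t_n=\alpha_n(1+O(1/n)),\quad \rho(t)-\rho_n=O(n^{c-1}),\quad x(t)-X_n=O(n^{-e}).$$
On $K$, both the norm and the Lipschitz constant of $\nabla H(\cdot,\rho_n)$ are $O(n^c)$. Since $e<1$, it follows that
$$\dot x(t)+\nabla H(x(t),\rho(t))=O(n^{c-e})=O\big(t^{-(e-c)/(1-a)}\big).$$
Here $(e-c)/(1-a)>1$, because $e>\theta$.

The function $F(x,t)=H(x,\rho(t))$ is $C^1$ and tame. By Theorem 1(i), $x(t)$ converges, and hence so does $X_n$. For analytic data, $H$ is tame in $R_{\rm an}$, so Theorem 1(ii) and (17) give (iv).

*Step 5: the limit.* Since $\|\nabla F(x(t),t)\|$ is integrable, it tends to zero along some sequence $\tau_k\to\infty$. Take $x_k=x(\tau_k)$ and $l_k=\rho(\tau_k)\Pi_+(G(x_k))$. Then $\nabla f(x_k)+\nabla G(x_k)l_k\to0$. Dividing by $\rho(\tau_k)$ gives $\nabla Q(X_*)=0$. This proves (i).

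Under the hypothesis of (ii), the identity $\nabla G(X_*)\Pi_+(G(X_*))=0$ forces feasibility. The components of $l_k$ for inactive constraints eventually vanish. The sequence $l_k$ is bounded, since otherwise a limit point of $l_k/\|l_k\|$ would contradict the hypothesis. Any limit point of $l_k$ is a KKT multiplier.

Under the hypothesis of (iii), $Q$ is convex with minimum zero, so $Q(X_*)=0$. For feasible $y$, convexity gives
$$(\nabla G(x_k)l_k)^T(y-x_k)\le l_k^T(G(y)-G(x_k))\le0.$$
Letting $k\to\infty$ gives $\nabla f(X_*)^T(y-X_*)\ge0$. ∎

## APPENDIX C. PROOF OF THEOREM 3

We verify A1–A3 by the Poisson equation method (Benveniste *et al.*, 1990).

*Step 1: analyticity.* By B1, $P_x$ and $\sigma_x$ are analytic in $x$, with $\nabla(P_xv)=P_x(\sigma_xv)$ and $P_x\sigma_x=0$. Fix a point $\omega^\circ$ and put
$$T_xh=h-P_xh+h(\omega^\circ).$$
By B2, $T_x$ is invertible on $\mathcal M$. Indeed, $T_xh=\psi$ is solved by $\sum_{j\ge0}(P_x^j\psi-\pi_x\psi)$ plus a suitable constant. Also, $T_xh=0$ forces $h(\omega^\circ)=0$ and $h=P_xh$, hence $h=0$.

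Therefore $T_x^{-1}$ is analytic in $x$. Given $\psi\in\mathcal M$, both $h_x=T_x^{-1}\psi$ and $g(x):=\pi_x\psi=h_x(\omega^\circ)$ are analytic. This proves A1. Differentiating $h_x-P_xh_x+g(x)=\psi$ and applying $\pi_x$ gives
$$\nabla g(x)=\pi_x(\sigma_xh_x). \tag{19}$$

*Step 2: size of the estimates.* B3 implies $d<1/8$. Fix a small $\varepsilon>0$. The variables $\hat\sigma_n=\sigma_{X_n}(\omega_n)$ are bounded martingale differences.

By (7), $S_n$ is a sum of these variables with deterministic weights in $[0,1]$, whose total is at most $1/\gamma_n$. Hence $\|S_n\|\le Cn^{2d}$ with a deterministic $C$. The Azuma–Hoeffding inequality and the Borel–Cantelli lemma give $S_n=O(n^{d+\varepsilon})$ w.p.1.

Thus $N_n=O(n^{d+\varepsilon})$. Since $Y_n$ is bounded and $\theta<d$, we also have $X_{n+1}-X_n=O(n^{2d-1})$.

*Step 3: decomposition of the noise.* Call a sequence *negligible* if its partial sums are $O(n^{1/2+2d+\varepsilon})$ w.p.1. The following are negligible:

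- martingale differences with a deterministic bound $Cn^{2d}$;
- increments of an $O(n^{1/2})$ sequence;
- sequences of order $O(n^{2d-1/2})$.

Let $\psi_x\in\mathcal M$ be Lipschitz in $x$ on $\{\|x\|\le r\}$, and let $h_x=T_x^{-1}\psi_x$. Put $\hat h_n=h_{X_n}(\omega_n)$ and $k_n=P_{X_n}h_{X_n}(\omega_{n-1})$. Then $\hat h_n-k_n$ is a bounded martingale difference, and
$$\psi_{X_n}(\omega_n)-\pi_{X_n}\psi_{X_n}=\hat h_n-k_{n+1}+O(n^{2d-1}). \tag{20}$$
So the left side of (20) is negligible. In particular, $W_n$ is negligible.

Now let $\psi$ be one of $\phi,\psi_1,\dots,\psi_q$, with average $g$. Multiplying (20) by $S_n$ and using (7) gives
$$\begin{aligned}\psi(\omega_n)S_n-\nabla g(X_n)={}&g(X_n)S_n+\big(\hat h_n\hat\sigma_n-\nabla g(X_n)\big)+(\hat h_n-k_n)S_{n-1}\\&+(k_nS_{n-1}-k_{n+1}S_n)+O(n^{4d-1})-\gamma_n\hat h_nS_{n-1}.\end{aligned}$$
The second term is negligible by (19) and by (20) applied to the components of $\sigma_xh_x$. The third, fourth and fifth terms are of the three listed types. The last term is $O(n^{-d+\varepsilon})$ and is assigned to $N_n''$.

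For the first term, put $j_n=g(X_n)(\gamma_n^{-1}-1)$. By (7),
$$g(X_n)S_n=\gamma_n^{-1}g(X_n)\hat\sigma_n+(j_nS_{n-1}-j_{n+1}S_n)+(j_{n+1}-j_n)S_n.$$
Here $j_nS_{n-1}=O(n^{4d})$ and $(j_{n+1}-j_n)S_n=O(n^{6d-1})$. Since $d<1/8$, these three terms are again of the listed types.

Thus A2 holds with
$$\mu=d+\varepsilon,\qquad \nu=\tfrac12+2d+\varepsilon,\qquad \delta=d-\varepsilon.$$
For small $\varepsilon$, B3 implies A3, and Theorem 2 applies. ∎
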